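# How Many Skills, How Many Switches? Tight Bounds for Skill Transfer in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical methods for Imperfect Information Games (IIGs) are useful when a few skills can be reused across games and each skill runs for many steps. We determine the trade-off between these two requirements in two-player zero-sum games. Suppose a subgame starts at a public state with $N$ histories, grouped into $m$ and $n$ information sets by the two players, and put $\kappa=N-(m+n)/2$. Then $O(\epsilon^{-\kappa})$ skills give an $\epsilon$-optimal strategy in every game containing the subgame, with no switching. If the number of skills $K$ is smaller by a sufficiently large constant factor, the worst-case expected number of switches over $H$ decisions is $\Theta\big(\sqrt{H\log(\epsilon^{-\kappa}/K)}\big)$. These bounds hold when the public state, viewed as a graph, has no bridge. In general they hold up to a polylogarithmic factor in the library size.

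**Keywords:** hierarchical reinforcement learning, skill transfer, counterfactual regret minimization, game theory

## 1 Introduction

IIGs describe competition between agents who observe different things, as in poker and bidding. Counterfactual Regret Minimization (CFR) [2] is a standard way to solve them, but its cost grows with the game tree. Chen et al. [1] proposed Hierarchical Deep CFR (HDCFR), in which low-level skills play subgames and a high-level strategy chooses among the skills. In their experiments, skills learned in one version of Leduc poker remain useful in another, and the skill changes at only 10–14% of the steps.

Their theory does not address either observation. Its regret bound counts every information set and increases with the number of options. There are also reasons to doubt that the observations hold in general. Correct play in a subgame depends on the beliefs with which it is entered, and a new surrounding game changes those beliefs. An opponent can also exploit small errors in action probabilities. We therefore ask how many skills, and how many switches, guarantee near-optimal play of a subgame in *every* game that contains it.

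We give matching upper and lower bounds. **(1)** We extract a library of about $\epsilon^{-\kappa}$ skills that needs no switching. It comes with a model on which CFR can solve any new surrounding game without visiting the subgame again. **(2)** We compress any $M$ skills into $K$ skills that reproduce each of them exactly, with $O(\sqrt{H\log\lceil M/K\rceil})$ expected switches. **(3)** We prove that both steps are optimal. A library slightly below the critical size already needs order $\sqrt H$ switches, and a single skill needs only a factor $O(\sqrt{\log(1/\epsilon)})$ more. **(4)** We show that the $\sqrt H$ growth disappears if the opponent does not act in the subgame. It becomes linear if the surrounding game may add correlated private signals.

Our setting is tabular, and the subgame is known when its skills are extracted. The opponent is never restricted to a library.

## 2 Background

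### 2.1 Imperfect Information Games and Subgames

All games are finite, two-player and zero-sum, with perfect recall. Player 1 maximizes. A strategy is *$\epsilon$-optimal* if it guarantees the value up to $\epsilon$ against every opponent. Two such strategies form a $2\epsilon$-Nash equilibrium, so we treat Player 1 only.

A *subgame* $G$ is a forest whose roots form a public state, as in [4]. Let $\Omega$ be the set of roots and $N=|\Omega|$. At root $\omega$, Player 1 knows his type $i(\omega)\in[m]$ and Player 2 knows his type $j(\omega)\in[n]$. Write $\Omega_j=\{\omega:j(\omega)=j\}$.

The *interface* of $G$ is the bipartite multigraph on the $m+n$ types in which each $\omega$ is an edge joining $i(\omega)$ to $j(\omega)$. We assume that $N\ge2$ and that the interface is connected, which is what makes $\Omega$ a single public state.

Payoffs in $G$ lie in $[0,1]$. Player 1 makes at most $H$ decisions in a play of $G$, each among at most $A$ actions. We place no bound on the moves of chance or Player 2. Let $u_\omega(x,y)$ be the expected payoff from root $\omega$ under strategies $x,y$, and put

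$$V(\pi)=\max_x\min_y\sum_\omega\pi(\omega)u_\omega(x,y),\qquad \pi\in\mathbb R_+^\Omega .$$

A *host* $\Gamma$ consists of a *trunk* and finitely many disjoint copies of $G$, its *calls*. The roots of the calls are attached at leaves of the trunk. The other leaves carry arbitrary payoffs. Inside a call, information sets and payoffs are those of $G$. Both players know which call was reached, and a player's type determines what he observed and did on the way to it. Chance probabilities and play in the trunk are otherwise arbitrary.

### 2.2 The Option Framework

We use the one-step form of the option framework [3] adopted in [1]. A *skill* is a behavioral strategy of Player 1 in $G$. A *library* is a set of $K$ skills. The available *options* are these skills and $A$ primitive options. The $a$-th primitive option plays the $a$-th action, or the last one if there are fewer.

At his $t$-th decision in a call, Player 1 privately selects an option $z_t$. The action is then drawn from that option at the current information set of $G$. In particular, a skill does not see earlier option choices. A *switch* is a step $t\ge2$ with $z_t\ne z_{t-1}$. Play in the trunk is unrestricted.

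We allow the high-level strategy to have private memory, but this adds no power. It can be replaced by

$$\sigma^{\rm high}(z\mid I,z')=\Pr(z_t=z\mid I_t=I,\ z_{t-1}=z').$$

By perfect recall, this probability does not depend on the opponent. By induction on $t$, the replacement preserves the joint law of the history and $(z_{t-1},z_t)$. It therefore preserves payoffs and expected switches.

## 3 Related Works

The closest work in games is depth-limited solving by Brown, Sandholm and Amos [5], where a player chooses among several continuation strategies at each information set of a public state. Their exact guarantee uses all pure continuation strategies, while their experiments use very few. Kovařík et al. [6] develop the corresponding theory of value functions. Drabent, Kubíček and Lisý [7] study portfolios that model the opponent in one normal-form game, and prove that choosing the best portfolio is NP-hard. Our criterion differs from theirs: the player actually uses the library, and it must work in every host.

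In Markov decision processes, reusable policy sets for a region go back to Hauskrecht et al. [8] and Parr [9]. The analogous argument here covers the beliefs by a net and gives $O(\epsilon^{-(N-1)})$ skills. Independence of the subgame's size is thus easy. To our knowledge, the general exponent $\kappa$ and the trade-off with switching are new.

Several ideas in the proofs are borrowed.

- **Extraction.** The concave-convex structure of $V$ is classical [10]. When one player knows the root, our exponent is that of polytope approximation [11, 12]. We adapt Dudley's argument to saddle functions through Minty's parametrization [13].
- **Compression.** We use the standard relative entropy bound for Bayesian mixtures, as in [14], and the halving algorithm [15].
- **Lower bounds.** Our scoring rule resembles Prelec's [16], the bets follow the no-trade characterization of common priors [17], and the final test is a discriminator as in [18]. Lemma 6 is a form of the known $L^1$ rigidity of independent variables [19]. The rule that the first liar loses, used in Proposition 2, is due to Gensbittel, Pęski and Renault [20].

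## 4 Methodology

We proceed in three steps. **First,** we define what it means for a library to transfer. **Second,** we construct a library that needs no switching. **Finally,** we trade skills for switches.

### 4.1 Preliminaries

A library is **$(\epsilon,S)$-transferable** if every host has an $\epsilon$-optimal hierarchical strategy over it that makes at most $S$ switches in expectation against every opponent.

Fix an interface and $A\ge2$. Let $S^*(K,H,\epsilon)$ be the infimum of all $S$ such that every subgame with these parameters has an $(\epsilon,S)$-transferable library of at most $K$ skills. Define

$$\kappa=N-\frac{m+n}{2}.$$

Set $b=0$ if $\min(m,n)=1$. Otherwise let $b$ be the number of *bridges* of the interface, that is, edges whose removal disconnects it. Unless stated otherwise, the positive constants $c,C$ and those hidden in $O(\cdot)$ depend only on the interface.

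### 4.2 Skill Extraction

An *entry* is a triple $(x,\mu,\phi)$. Here $x$ is a skill, each $\mu(\cdot\mid j)$ is a distribution on $\Omega_j$, and

$$\phi(j)=\min_y\sum_{\omega\in\Omega_j}\mu(\omega\mid j)\,u_\omega(x,y).$$

A *table* is a finite list of entries. It defines a two-move game $\hat G$ with the same interface as $G$. Player 1 publicly names an entry, Player 2 chooses a set $J\subseteq\Omega$, and Player 1 receives

$$\phi(j(\omega))+\mu(J\mid j(\omega))-\mathbf 1[\omega\in J].$$

Thus Player 1 collects the skill's guarantee, but Player 2 may bet against the beliefs for which the skill was designed. Let $\hat\Gamma$ be the host $\Gamma$ with $G$ replaced by $\hat G$. A strategy in $\hat\Gamma$ is *lifted* to $\Gamma$ by running the named entry's skill until the end of the game.

**Theorem 1.** *For every subgame and $0<\epsilon<1/2$, there is a table of at most $C\epsilon^{-\kappa}\log^b(1/\epsilon)$ entries with the following property. In every host $\Gamma$, every $\epsilon'$-optimal strategy of $\hat\Gamma$ lifts to an $(\epsilon+\epsilon')$-optimal strategy of $\Gamma$. In particular, the table's skills form an $(\epsilon,0)$-transferable library.*

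See Appendix A for the proof. Once the table is built, CFR can be run on $\hat\Gamma$. Neither the size of that game nor its regret bound depends on the size or depth of $G$.

The exponent has a simple source. The weights at a call factor as

$$\pi_w^{p,q}(\omega)=w(\omega)\,p(i(\omega))\,q(j(\omega)),$$

where $w$ comes from chance and $p,q$ come from the players. The normalized pair $(p,q)$ has $m+n-2$ degrees of freedom. In these directions the error can be made quadratic, so each costs $\epsilon^{-1/2}$. Each of the remaining $N-m-n+1$ directions costs $\epsilon^{-1}$.

To obtain quadratic error, we let the players choose $p$ and $q$ from the simplices $\Delta_m$ and $\Delta_n$. For $\zeta=(\alpha,\beta)$, where $\alpha\in\mathbb R^m$ and $\beta\in\mathbb R^n$ each sum to zero, we solve

$$\max_{p,x}\ \min_{q,y}\ \sum_\omega\pi_w^{p,q}(\omega)u_\omega(x,y)+R_\zeta(p,q),\tag{1}$$

$$R_\zeta(p,q)=\langle\alpha,p\rangle-\tfrac12|p|^2-\langle\beta,q\rangle+\tfrac12|q|^2 .$$

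Here $|\cdot|$ is the Euclidean norm. In sequence form, (1) is a concave-convex problem.

### 4.3 Skill Compression

**Theorem 2.** *Given any $M$ skills and $1\le K\le M$, there is a library of $K$ skills over which each of the $M$ can be reproduced exactly. From every root and against every opponent, the expected number of switches is at most*

$$6\sqrt{AH\ln\lceil M/K\rceil}.$$

The proof is in Appendix B. Split the given skills into $K$ groups, and let $r$ be the behavioral form of the uniform mixture of one group. Using $r$ itself as the new skill does not work. The option is chosen before the action is drawn, so the high-level strategy can cheaply add probability to an action but cannot cheaply remove it. We therefore use

$$s(a\mid I)\ \propto\ \big(r(a\mid I)-\lambda\big)_+ \tag{2}$$

for a small $\lambda>0$, and supply the missing probability through primitive options.

## 5 Pseudo Code

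**Algorithm 1: Extraction, compression and transfer**

*Once per subgame, with $\eta$ a small constant multiple of $\epsilon$:*

1. Take the set $\mathcal W$ from Lemma 4 and a $\sqrt\eta$-net of the ball $|\zeta|\le4N$.
2. For each $w\in\mathcal W$ and each net point $\zeta$, find a maximizer $(p,x)$ of (1). Store the entry with skill $x$ and $\mu(\omega\mid j)\propto w(\omega)p(i(\omega))$.
3. Split the entries into $K$ groups and form one skill per group by (2).

*For each new host $\Gamma$:*

4. Solve $\hat\Gamma$ by CFR and follow the solution in the trunk.
5. At a call, privately draw an entry from the solution. Let $x$ be its skill and $s$ its group's skill.
6. At each information set $I$, take the least $\gamma\in[0,1]$ with $x(\cdot\mid I)\ge(1-\gamma)s(\cdot\mid I)$. Select $s$ with probability $1-\gamma$. Select primitive option $a$ with probability $x(a\mid I)-(1-\gamma)s(a\mid I)$.

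## 6 Optimality and Main Results

The following bound holds for arbitrary libraries, including those not obtained from equilibrium strategies.

**Theorem 3.** *Fix any interface. Suppose $\epsilon\le c$, $1\le K\le c\epsilon^{-\kappa}$ and $H\ge C\ln(1/\epsilon)$. There is a subgame with this interface, horizon $H$ and $A=2$ in which every $(\epsilon,S)$-transferable library of $K$ skills has*

$$S\ge c\sqrt{H\ln(\epsilon^{-\kappa}/K)}.$$

The proof is in Appendix C. In the hard subgame, the entering belief forces Player 1 to name one of about $\epsilon^{-\kappa}$ labels. Before naming it, he must produce a long sequence of slightly biased actions that is statistically consistent with that label. A small library cannot supply the right biases for most labels.

Combining Theorems 1–3 gives our main result.

**Theorem 4.** *Fix $A\ge2$ and an interface with $b=0$. For $\epsilon\le c$ and $H\ge C\ln(1/\epsilon)$,*

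$$S^*(K,H,\epsilon)=\begin{cases}0,&K\ge C\epsilon^{-\kappa},\\[2pt] \Theta\Big(\sqrt{H\ln(\epsilon^{-\kappa}/K)}\Big),&1\le K\le c\epsilon^{-\kappa},\end{cases}$$

*with constants depending only on $A$ and the interface. If $b>0$, the lower bound is unchanged, and the upper bounds hold with $\epsilon^{-\kappa}\log^b(1/\epsilon)$ in place of $\epsilon^{-\kappa}$.*

All of the following interfaces have $b=0$.

| Information at the root | $\kappa$ |
|---|---|
| One player knows the root and the other knows nothing | $(N-1)/2$ |
| Neither player knows anything | $N-1$ |
| One root for each pair of types | $mn-(m+n)/2$ |
| Each player holds one card from a deck of $D\ge3$ | $D(D-2)$ |

The same methods give the dependence on the size of the public state.

**Theorem 5.** *The following statements hold with absolute constants.*

1. *For $0<\epsilon<1$, every subgame has an $(\epsilon,S)$-transferable library of one skill with $S=6\sqrt{AHN\ln(7/\epsilon)}$.*
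2. *For $H\ge N\ge C$, $\epsilon\le2^{-19}$ and $K\le2^{cN}$, some subgame with $N$ roots, horizon $H$ and $A=2$ requires $S\ge c\sqrt{HN}$ for every library of $K$ skills.*

The proof is in Appendix D. At small constant accuracy and fixed $A$, one skill therefore has the same worst-case order of switching as $2^{cN}$ skills.

## 7 Ablation of the Assumptions

**Hidden information.** If $G$ has only one root, any optimal strategy of $G$ is a $(0,0)$-transferable library.

**The opponent.** Hidden information alone does not cause growth in $H$.

**Proposition 1.** *If Player 2 never moves in $G$ and $0<\epsilon<1$, one skill is $(\epsilon,S)$-transferable with $S=2N\log_2(7/\epsilon)$.*

**Public calls.** Suppose the host may also give the players correlated private signals that do not enter the payoffs. The high-level strategy sees its signal, while skills remain strategies of $G$. Then both upper bounds in Theorem 4 fail.

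**Proposition 2.** *For every $H$ divisible by $9$, there are a subgame with $64$ roots and $A=2$, and one such host, in which every $1/16$-optimal strategy using $K$ skills and $S$ expected switches satisfies*

$$(4K+8)^{2S+1}\ge(8/5)^H .$$

These propositions are proved in Appendices E and F.

## 8 Conclusion

The critical number of transferable skills is determined by the public state at which a subgame starts. Above that number, no switching is needed. Below it, the optimal worst-case switch frequency decays as $H^{-1/2}$, and additional skills help only logarithmically.

We have not determined whether the factor $\log^b(1/\epsilon)$ is necessary. The switching lower bound uses chance moves with many outcomes and relies on skills not seeing earlier options. Our results also do not show that gradient training, as in HDCFR, finds these libraries.

## Appendix A: Proof of Theorem 1

Let $\hat V$ be the value function of $\hat G$. Both $V$ and $\hat V$ are positively homogeneous. Their games have payoffs in $[0,1]$ and $[-1,2]$, so they are $1$- and $2$-Lipschitz in $\ell_1$, respectively. We write $\mathrm{TV}$ for total variation distance.

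**Lemma 1.** *Lifting does not decrease the payoff that a strategy guarantees. In particular, $\hat V\le V$.*

*Proof.* Fix a strategy of Player 2 in $\Gamma$ and use its trunk part in $\hat\Gamma$. For one call and one entry $(x,\mu,\phi)$, let $\rho(\omega)$ be the probability of reaching $\omega$ and naming that entry. In $\hat\Gamma$, the best bets hold the contribution of this event to

$$\sum_j\rho(\Omega_j)\Big[\phi(j)-\mathrm{TV}\big(\rho(\cdot\mid j),\mu(\cdot\mid j)\big)\Big].\tag{3}$$

In $\Gamma$ the contribution is $\sum_\omega\rho(\omega)u_\omega(x,y)$, where $y$ is Player 2's strategy in the call. This is at least (3), because $0\le u_\omega\le1$. Sum over calls and entries. ∎

**Lemma 2.** *If $V-\hat V\le\epsilon$ on all probability vectors, then $\operatorname{val}\hat\Gamma\ge\operatorname{val}\Gamma-\epsilon$ for every host.*

*Proof.* Take an optimal strategy of Player 1 in $\Gamma$ and an optimal strategy of Player 2 in $\hat\Gamma$. Their trunk parts give a payoff contribution $v_0$ from the trunk's own leaves, and weights $\pi_1,\pi_2,\dots$ at the calls with $\sum_l\|\pi_l\|_1\le1$.

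In $\Gamma$, Player 2 can complete his trunk strategy by playing optimally for each $\pi_l$. Hence $\operatorname{val}\Gamma\le v_0+\sum_lV(\pi_l)$. Symmetrically, $\operatorname{val}\hat\Gamma\ge v_0+\sum_l\hat V(\pi_l)$. The claim follows by homogeneity. ∎

**Lemma 3.** *For $w\in[0,1]^\Omega$ and $0<\eta<1$, there are $O(\eta^{-(m+n-2)/2})$ entries such that every table containing them satisfies*

$$V(\pi_w^{p,q})-\hat V(\pi_w^{p,q})\le\eta\qquad\text{for all }p\in\Delta_m,\ q\in\Delta_n .$$

*Proof.* Take a $\sqrt\eta$-net of the ball $|\zeta|\le4N$. The ball has dimension $m+n-2$, so the net can be chosen of the stated size. For each net point take the entry in line 2 of Algorithm 1. If $w(\omega)p(i(\omega))$ vanishes on $\Omega_j$, choose $\mu(\cdot\mid j)$ arbitrarily.

Put $f(p,q)=V(\pi_w^{p,q})$ and $\hat f(p,q)=\hat V(\pi_w^{p,q})$. Represent $(p,x)$ by the vector $\xi$ whose $i$-th block is $p(i)$ times the sequence form of $x$ for type $i$. Represent $(q,y)$ by $\upsilon$ in the same way. These vectors range over compact convex sets, $p$ and $q$ are linear in them, and the payoff $U(\xi,\upsilon)$ is bilinear. We have

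$$f(p,q)=\max_{\xi:\,p(\xi)=p}\ \min_{\upsilon:\,q(\upsilon)=q}U(\xi,\upsilon),$$

and the two operations commute. Thus $f$ is concave in $p$ and convex in $q$. The same holds for $\hat f$. Define

$$F(\zeta)=\max_p\min_q\,(f+R_\zeta),\qquad \hat F(\zeta)=\max_p\min_q\,(\hat f+R_\zeta),\qquad E=F-\hat F .$$

By Lemma 1, $E\ge0$ everywhere.

*Step 1: $E$ vanishes on the net.* Let $\zeta_0$ be a net point and $(p_0,x_0)$ the chosen maximizer of (1). For fixed $p$, the minimax theorem exchanges the maximum over $\xi$ with the minimum over $\upsilon$. So (1) has value $F(\zeta_0)$.

Under $\pi_w^{p_0,q}$, always naming the stored entry makes every distance term in (3) vanish. Since Player 2 knows $j$, the remaining terms sum to $\min_y\sum_\omega\pi_w^{p_0,q}(\omega)u_\omega(x_0,y)$. This quantity is therefore at most $\hat f(p_0,q)$. Adding $R_{\zeta_0}$ and minimizing over $q$ gives $\hat F(\zeta_0)\ge F(\zeta_0)$.

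*Step 2: $E$ grows at most quadratically.* Let $(p_*,q_*)$ be the saddle point of $f+R_{\zeta_0}$. Strong concavity gives

$$(f+R_{\zeta_0})(p,q_*)\le F(\zeta_0)-\tfrac12|p-p_*|^2,$$

and strong convexity gives the corresponding lower bound in $q$. For a displacement $\zeta'=(\alpha',\beta')$, these imply

$$-\tfrac12|\beta'|^2\le F(\zeta_0+\zeta')-F(\zeta_0)-\langle\alpha',p_*\rangle+\langle\beta',q_*\rangle\le\tfrac12|\alpha'|^2 .$$

Hence $F(\zeta_0+\zeta')+F(\zeta_0-\zeta')-2F(\zeta_0)$ lies in $[-|\beta'|^2,|\alpha'|^2]$. The same is true for $\hat F$. Subtracting and using $E(\zeta_0)=0$, we get

$$E(\zeta_0+\zeta')+E(\zeta_0-\zeta')\le|\zeta'|^2 .$$

Both terms are nonnegative, so $E\le\eta$ on the ball.

*Step 3: $E$ controls $f-\hat f$.* By continuity, assume $p$ and $q$ are relatively interior. Within the sum-zero spaces, choose a supergradient $\hat v$ of $\hat f(\cdot,q)$ at $p$ and a subgradient $v$ of $f(p,\cdot)$ at $q$. The Lipschitz bounds give $|\hat v|\le2N$ and $|v|\le N$.

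Let $\alpha$ and $\beta$ be the sum-zero projections of $p-\hat v$ and $q+v$. Then $|\zeta|\le3N+2\le4N$. Moreover, $p$ maximizes $(\hat f+R_\zeta)(\cdot,q)$, and $q$ minimizes $(f+R_\zeta)(p,\cdot)$. Therefore

$$\hat F(\zeta)\le(\hat f+R_\zeta)(p,q),\qquad F(\zeta)\ge(f+R_\zeta)(p,q).$$

It follows that $f(p,q)-\hat f(p,q)\le E(\zeta)\le\eta$. ∎

**Lemma 4.** *Let $\chi=N-m-n+1$ and $0<\eta<1/2$. There is a set $\mathcal W\subset[0,1]^\Omega$ of size $O(\eta^{-\chi}\log^b(1/\eta))$ such that every distribution $\pi$ on $\Omega$ is within $O(\eta)$ in $\ell_1$ of some $t\pi_w^{p,q}$, with $w\in\mathcal W$, $p\in\Delta_m$, $q\in\Delta_n$ and $0\le t=O(1)$.*

*Proof.* It suffices to find nonnegative $w,p,q$ with entries $O(1)$ and then rescale them.

If $m=1$, take $q(j)=\pi(\Omega_j)$ and round each $\pi(\cdot\mid j)$ to an $\eta$-net. These simplices have total dimension $N-n=\chi$. The case $n=1$ is symmetric.

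Otherwise, raise every entry of $\pi$ to at least $\eta$, which changes $\pi$ by at most $N\eta$. Choose a spanning tree of the interface of maximum $\pi$-weight. On each tree edge, let $w(\omega)$ be the largest power of two not exceeding $\pi(\omega)$. Starting with value $1$ at one vertex, solve

$$p(i(\omega))q(j(\omega))=\pi(\omega)/w(\omega)$$

along the tree. The right sides lie in $[1,2)$. So all $p(i)$, $q(j)$ and $p(i)q(j)$ lie in $[1/B,B]$, where $B=4^{m+n}$.

On each of the $\chi$ other edges, put

$$w(\omega)=\eta k_\omega,\qquad k_\omega=\left\lceil\frac{\pi(\omega)}{\eta\,p(i(\omega))q(j(\omega))}\right\rceil\le\frac{2B}{\eta}.$$

The error on such an edge is at most $B\eta$. Also $\pi(\omega)\ge\eta k_\omega/(2B)$, where for $k_\omega=1$ we use $\pi(\omega)\ge\eta$.

We now count the possible vectors $w$. There are $O(1)$ trees, and each bridge has $O(\log(1/\eta))$ possible values. This settles $\chi=0$, since then every edge is a bridge.

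For $\chi\ge1$, let $k=\min_\omega k_\omega$. A tree edge that is not a bridge weighs at least as much as some edge outside the tree, since otherwise an exchange would improve the tree. Its value of $w$ is thus a power of two in $[\eta k/(4B),1]$. Apart from the trees and bridges, the number of choices is at most

$$\chi\,(2B/\eta)^{\chi-1}\sum_{1\le k\le2B/\eta}\Big(\log_2\frac{8B}{\eta k}\Big)^{m+n}=O(\eta^{-\chi}),$$

because every power of $\log(4/t)$ is integrable on $(0,1)$. ∎

Use the entries of Lemma 3 for every $w\in\mathcal W$. Since $\chi+(m+n-2)/2=\kappa$, there are $O(\eta^{-\kappa}\log^b(1/\eta))$ of them. Lemma 4, homogeneity and the Lipschitz bounds give $V-\hat V=O(\eta)$ on all distributions. Choose $\eta$ so that this error is at most $\epsilon$. Lemmas 1 and 2 now prove Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Consider one group $x_1,\dots,x_L$, with $L\le\lceil M/K\rceil$. If $L=1$, use its only skill. Otherwise set $\lambda=\sqrt{2\ln L/(AH)}$. If $A\lambda\ge1$, the claimed bound exceeds $H$, and primitive options alone suffice. So assume $A\lambda<1$.

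Let $r$ be the behavioral form of the uniform mixture of the group. Along each sequence of Player 1's decisions,

$$\prod_t r(a_t\mid I_t)=\frac1L\sum_{l=1}^L\prod_t x_l(a_t\mid I_t).$$

Fix a member $x$ of the group. When $x$ is played, from any root and against any opponent,

$$\mathbb E\sum_t\mathrm{KL}\big(x(\cdot\mid I_t)\,\|\,r(\cdot\mid I_t)\big)=\mathbb E\ln\prod_t\frac{x(a_t\mid I_t)}{r(a_t\mid I_t)}\le\ln L.\tag{4}$$

Fix an information set reachable under $x$ and drop it from the notation. The normalizing constant in (2) is at least $1-A\lambda$. Put

$$\vartheta=\max_{a:\,r(a)>\lambda}\Big(1-\frac{x(a)}{r(a)-\lambda}\Big)_+ .$$

Then $x\ge(1-\vartheta)(r-\lambda)_+\ge(1-\vartheta-A\lambda)s$. Thus $\gamma$ in line 6 of Algorithm 1 is at most $\vartheta+A\lambda$.

If $\vartheta>0$, the maximizing action has $r(a)-x(a)>\lambda$. Hence

$$\vartheta\le\frac{r(a)-x(a)}{r(a)}\le\frac{(r(a)-x(a))^2}{\lambda r(a)}\le\frac2\lambda\mathrm{KL}(x\|r).$$

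For the last step, write the divergence as the sum of the nonnegative terms $x\ln(x/r)-x+r$. Such a term is at least $(r-x)^2/(2r)$ when $x\le r$.

Line 6 reproduces $x$ exactly. By (4), the expected number of steps using a primitive option is at most

$$A\lambda H+\frac{2\ln L}{\lambda}=2\sqrt{2AH\ln L}.$$

Every switch begins or ends at such a step. The number of switches is therefore at most twice as large, and $4\sqrt2<6$. ∎

## Appendix C: Proof of Theorem 3

A *forcing game with gap $\Delta\le1$* is a subgame in which Player 1 publicly names a label in $[M]$ and Player 2 replies. It comes with priors $\pi_1,\dots,\pi_M$ and numbers $v_1,\dots,v_M$ such that, under $\pi_k$:

- naming $k$ guarantees $v_k$;
- a strategy that names another label with probability $\nu$ can be held to at most $v_k-\Delta\nu$.

**Lemma 5.** *For all sufficiently small $\Delta$, every interface has a forcing game with gap $\Delta$ and $M=\Theta(\Delta^{-\kappa})$ labels, where $M$ is a power of two.*

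*Proof.* Let $\mathcal U\subseteq\mathbb R^\Omega$ be spanned by the functions of $i(\omega)$ and the functions of $j(\omega)$. By connectedness, $\dim\mathcal U=m+n-1$. For small $\eta$, take the product of a cubic lattice of spacing $\sqrt\eta$ in $\mathcal U\cap\mathbf 1^\perp$ and one of spacing $\eta$ in $\mathcal U^\perp$. It has $\Theta(\eta^{-\kappa})$ points $\theta_k$ in the unit ball. Discard at most half so that their number is a power of two. For $k\ne\ell$,

$$|\theta_k-\theta_\ell|^2+\operatorname{dist}(\theta_k-\theta_\ell,\mathcal U)\ge\eta.\tag{5}$$

Set $\pi_k\propto e^{\theta_k}$. Write $\pi(\omega\mid i)$ and $\pi(\omega\mid j)$ for the probabilities of $\omega$ given $i(\omega)$ and given $j(\omega)$. For our priors, these are at least $\varsigma=e^{-2}/N$.

After label $\ell$, Player 2 chooses $\psi\in\{-5,5\}^\Omega$, and Player 1 receives

$$\ln\pi_\ell(\omega\mid i)-\ln\pi_\ell(\omega\mid j)-\psi(\omega)+\mathbb E_{\pi_\ell}[\psi\mid j(\omega)].$$

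By randomizing, Player 2 can implement any $\psi\in[-5,5]^\Omega$. Under $\pi_k$, naming $k$ makes every bet fair and yields

$$v_k=\mathbb E_{\pi_k}\big[\ln\pi_k(\omega\mid i)-\ln\pi_k(\omega\mid j)\big].$$

Now fix any strategy under $\pi_k$. Conditional on label $\ell$, the root has a law of the form $\rho(\omega)=\pi_k(\omega)p(i(\omega))$ with $p\ge0$. Put $\rho'(\omega)=\rho(\Omega_{j(\omega)})\pi_\ell(\omega\mid j)$. Player 2 replies with

$$\psi(\omega)=\ln\frac{\pi_k(\omega\mid j)}{\pi_\ell(\omega\mid j)}+\operatorname{sign}\big(\rho(\omega)-\rho'(\omega)\big).$$

This is allowed, since the logarithm has absolute value at most $4$. Using $\rho(\cdot\mid i)=\pi_k(\cdot\mid i)$, the conditional payoff equals

$$\mathbb E_\rho\big[\ln\pi_k(\omega\mid i)-\ln\pi_k(\omega\mid j)\big]-D_\ell,$$

where

$$D_\ell=\mathbb E_\rho\Big[\mathrm{KL}\big(\pi_k(\cdot\mid i)\|\pi_\ell(\cdot\mid i)\big)+\mathrm{KL}\big(\pi_\ell(\cdot\mid j)\|\pi_k(\cdot\mid j)\big)\Big]+\|\rho-\rho'\|_1\ge0 .$$

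The laws $\rho$ average to $\pi_k$, so the total payoff is $v_k-\mathbb E D_\ell$. It remains to show that $D_\ell\ge c\eta$ for $\ell\ne k$.

If $\omega$ and $\omega'$ share a type of either player, then $\rho(\omega')\ge\varsigma\rho(\omega)-D_\ell$. Some root has mass at least $\varsigma$. By connectedness, every root has mass at least $\varsigma^N-ND_\ell$. If $D_\ell\ge\varsigma^N/(2N)$, we are done. Otherwise $\rho$ and $\rho'$ are bounded below by a constant. This has two consequences.

First, $|\ln\rho-\ln\rho'|=O(D_\ell)$. Both $\ln\rho-\theta_k$ and $\ln\rho'-\theta_\ell$ lie in $\mathcal U$. Hence $\operatorname{dist}(\theta_k-\theta_\ell,\mathcal U)=O(D_\ell)$.

Second, each divergence in $D_\ell$ is $O(D_\ell)$. By Pinsker's inequality and the lower bound $\varsigma$, the log conditional probabilities of $\pi_k$ and $\pi_\ell$ differ by $O(\sqrt{D_\ell})$. So $\theta_k-\theta_\ell$ varies by $O(\sqrt{D_\ell})$ between roots sharing a type, and hence across $\Omega$. Since it sums to zero, $|\theta_k-\theta_\ell|^2=O(D_\ell)$.

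Now (5) gives $D_\ell\ge c\eta$. The payoffs are bounded by a constant, so rescaling them into $[0,1]$ leaves a gap $c'\eta$. Take $\eta=\Delta/c'$. ∎

**Lemma 6.** *Let $g$ be uniform on $\{\pm1\}^M$, and let $\mathcal E$ be a linear space of functions of $g$ of dimension at most $d$, where $d\ge1$. Fewer than $50d$ indices $k$ admit an $f\in\mathcal E$ with $\mathbb E|f(g)-g(k)|\le1/8$.*

*Proof.* Suppose $t=50d$ indices admit such functions $f_k$. As $g$ varies, $(f_k(g))_k$ stays in a subspace of $\mathbb R^t$ of dimension at most $d$. Count zero as positive. Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$, so by the Sauer–Shelah lemma there are at most $(et/d)^d$ sign patterns.

A wrong sign costs at least $1$ in $|f_k(g)-g(k)|$. By Markov's inequality, with probability at least $1/2$ there are at most $t/4$ wrong signs. By Hoeffding's inequality, these $t$ coordinates of $g$ are within Hamming distance $t/4$ of a fixed pattern with probability at most $e^{-t/8}$. Thus $1/2\le(50e\cdot e^{-50/8})^d$, which is false. ∎

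**Lemma 7.** *Suppose an interface has a forcing game with gap $\Delta\ge2^{17}\epsilon$ and $M$ labels, where $M$ is a power of two. Suppose also that $H\ge2\log_2M$ and*

$$\Lambda:=\ln\frac{M}{50m(K+2)}\ge8 .$$

*Then there is a subgame with this interface, horizon $H$ and $A=2$ in which every $(\epsilon,S)$-transferable library of $K$ skills has $S\ge\sqrt{H\Lambda}/600$.*

*Proof.* Put $T=H-\log_2M$ and $\delta=\sqrt{\Lambda/(8T)}$. Then $T\ge H/2\ge\Lambda$, so $\delta<1$.

*The subgame.* In each of $T$ rounds, chance draws a fresh uniform $g_t\in\{\pm1\}^M$. Player 1 sees it and chooses $a_t\in\{\pm1\}$. Player 2 sees neither. Let $P_k$ be the law of the transcript $(g_t,a_t)_{t\le T}$ when rounds are independent and $\mathbb E[a_t\mid g_t]=\delta g_t(k)$.

Player 1 then publicly names a label $\ell$ using $\log_2M$ binary decisions, and Player 2 replies as in the forcing game. Finally, chance shows Player 2 either the true transcript or a fresh sample from $P_\ell$, each with probability $1/2$. Player 2 guesses which he saw. The payoff is the average of the forcing payoff and the indicator that the guess is wrong.

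*Step 1: near-optimal play must imitate $P_k$.* Let host $\Gamma_k$ draw a root from $\pi_k$ and call the subgame. Following $P_k$ and naming $k$ guarantees $v_k/2+1/4$.

Take an $\epsilon$-optimal hierarchical strategy in $\Gamma_k$ with at most $S$ expected switches. Let $Q_k$ be its transcript law and $\nu$ its probability of naming another label. Put $\tau=\mathbb E_\ell\,\mathrm{TV}(Q_k(\cdot\mid\ell),P_\ell)$.

The best guess based on the label and the displayed transcript is wrong with probability $(1-\tau)/2$. So Player 2 can hold the payoff to $v_k/2+1/4-\Delta\nu/2-\tau/4$. Hence $\Delta\nu/2+\tau/4\le\epsilon$, and

$$\mathrm{TV}(Q_k,P_k)\le\nu+\tau\le4\epsilon/\Delta\le\beta_0:=2^{-15}.\tag{6}$$

*Step 2: imitation needs switches for most labels.* Let $h$ be the transcript before round $t\ge2$. For type $i$ and option $z$, let $\bar a_{i,z}(h,g)$ be the option's mean action when $g_t=g$. These functions of $g$ span a space $\mathcal E_h$ of dimension at most $m(K+2)$. The space depends on the library and on $h$, but not on the host.

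Call $k$ *served at $h$* if $g(k)$ is within $L^1$ distance $1/8$ of $\mathcal E_h$. By Lemma 6, at most a fraction $e^{-\Lambda}$ of the labels are served at any $h$.

For $Q_k(h)>0$, let $s_k(h)$ be the conditional probability of a switch in round $t$. Let $e_k(h)$ be the $\ell_1$ distance between the conditional laws of $(g_t,a_t)$ under $Q_k$ and $P_k$. Explicitly,

$$e_k(h)=\mathbb E_g\big|\mathbb E_{Q_k}[a_t\mid h,g]-\delta g(k)\big|.$$

Given $h$, the fresh vector $g_t$ is independent of $(i,z_{t-1})$. Therefore keeping the previous option would give a mean action that lies in $\mathcal E_h$. The actual mean action differs from it by at most $2s_k(h)$ in $L^1$. Thus

$$e_k(h)+2s_k(h)\ge\delta/8\qquad\text{if }k\text{ is not served at }h.\tag{7}$$

*Step 3: the true label is rarely served.* Fix $t$. Draw $k$ uniformly and $h$ from $P_k$, and let $\bar p$ be the probability that $k$ is served at $h$. Compare this law with the one in which $k$ and $h$ are independent and uniform. Their relative entropy is at most $T\delta^2=\Lambda/8$. Under the second law the event has probability at most $e^{-\Lambda}$. The data processing inequality gives $\bar p\Lambda-\ln2\le\Lambda/8$, so $\bar p\le1/4$.

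*Step 4: the total imitation error is small.* Let $W_k(h)=\min(P_k(h),Q_k(h))$. By (6), its total mass on prefixes of any fixed length lies in $[1-\beta_0,1]$.

For distributions $P,Q$, we have $\|P-Q\|_1^2\le8\big(1-\sum\sqrt{PQ}\big)$. Apply this to the conditional laws after $h$ and multiply by $\sqrt{P_k(h)Q_k(h)}\ge W_k(h)$. The resulting sum telescopes:

$$\sum_{t=1}^T\sum_{|h|=t-1}W_k(h)e_k(h)^2\le8\Big(1-\sum_{|h|=T}\sqrt{P_k(h)Q_k(h)}\Big)\le8\beta_0 .$$

By Cauchy–Schwarz, $\sum_{t,h}W_k(h)e_k(h)\le\sqrt{8\beta_0T}=\sqrt T/64$. Since $W_k\le Q_k$, we also have $\sum_{t\ge2,h}W_k(h)s_k(h)\le S$.

*Step 5: conclusion.* Since $W_k\le P_k$, Step 3 shows that in each round $t\ge2$ the prefixes at which $k$ is not served have $W_k$-mass at least $3/4-\beta_0\ge1/2$, on average over $k$. Sum (7) with these weights and average over $k$:

$$\frac{T\delta}{32}\le\frac{T-1}{2}\cdot\frac\delta8\le\frac{\sqrt T}{64}+2S .$$

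Since $T\delta=\sqrt{T\Lambda/8}\ge\sqrt T$, we obtain $S\ge T\delta/128\ge\sqrt{H\Lambda}/600$. ∎

Apply Lemma 5 with $\Delta=2^{17}\epsilon$, so that $M=\Theta(\epsilon^{-\kappa})$. If $K\le c\epsilon^{-\kappa}$ for a small enough $c$, then

$$\Lambda\ge\max\{8,\ \tfrac12\ln(\epsilon^{-\kappa}/K)\}.$$

Also, $H\ge C\ln(1/\epsilon)$ implies $H\ge2\log_2M$. Lemma 7 proves Theorem 3. ∎

## Appendix D: Proof of Theorem 5

For the first claim, take an $\epsilon/3$-net in $\ell_1$ of the distributions on $\Omega$, of size at most $(7/\epsilon)^N$. For each net point $\pi$, store a strategy optimal for $\pi$, with $\mu(\cdot\mid j)=\pi(\cdot\mid j)$ where defined and arbitrary otherwise. By (3), $\hat V=V$ on the net. The Lipschitz bounds give $V-\hat V\le\epsilon$ on all distributions. Apply Lemmas 1 and 2, and then Theorem 2 with $K=1$.

For the second claim, let $m=1$ and $n=N$. Two independent random subsets of $\Omega$ of size $\lfloor N/2\rfloor$ share more than three quarters of their elements with probability $e^{-\Omega(N)}$. A union bound therefore gives $M=2^{\lfloor c_0N\rfloor}$ such subsets with no larger overlap, for an absolute constant $0<c_0\le1/2$.

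Let $\pi_k$ be uniform on the $k$-th subset. Pay $1$ if the root belongs to the named subset, and $0$ otherwise. Player 1 is uninformed, so this is a forcing game with gap $1/4\ge2^{17}\epsilon$. For $K\le2^{c_0N/2}$ and large $N$, Lemma 7 applies with $\Lambda=\Omega(N)$. ∎

## Appendix E: Proof of Proposition 1

When Player 2 does not move in $G$, the at most $(7/\epsilon)^N$ strategies in Appendix D can be chosen pure. At each information set, consider those consistent with Player 1's past actions. Let the single skill play their most common action.

To follow one of these strategies, use the skill when the two agree and a primitive option otherwise. Each disagreement at least halves the consistent set, which never becomes empty. There are thus at most $N\log_2(7/\epsilon)$ disagreements, and at most twice as many switches. ∎

## Appendix F: Proof of Proposition 2

Let $H=9L$. The roots are the pairs $(\alpha_0,\beta_0)\in\mathbb F_8^2$, and $m=n=1$. The host draws independent uniform $\alpha_l,\beta_l\in\mathbb F_8$ for $0\le l\le2L$. For $l\ge1$, it forms

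$$f_l(X)=\alpha_lX^2+\beta_lX+\gamma_l,$$

with $\gamma_l$ chosen so that $f_l(\alpha_{l-1})=\beta_{l-1}$. It privately gives the odd-indexed polynomials to Player 1 and the even-indexed ones to Player 2.

Each $\gamma_l$ is masked by $\beta_{l-1}$. Consequently, each player's signal is uniform and independent of all the $\alpha_l$ of the opposite parity.

In $G$, each player secretly reports his $L$ polynomials. Player 1 uses $H$ binary decisions to do so. Check $l$ tests the equation $f_l(\alpha_{l-1})=\beta_{l-1}$ on the reported coefficients, using the true root for $l=1$. If the first failed check is $l$, the owner of $f_l$ loses. A win is worth $1$, a loss $0$, and a play with no failed check $1/2$.

Suppose the opponent is truthful and a player's first false report has index $l$. All earlier checks pass. Two distinct polynomials of degree at most two agree on at most two points, so check $l$ passes with probability at most $1/4$. A liar therefore gets at most $1/4$, while a truthful player gets $1/2$. Hence the value is $1/2$, and a $1/16$-optimal strategy is truthful with probability at least $3/4$.

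By Markov's inequality, with probability at least $1/4$ Player 1 is truthful and makes at most $2S$ switches. Given a signal $\sigma\in\{0,1\}^H$, the probability of using a fixed option sequence $(z_t)$ and reporting $\sigma$ is at most $\prod_tz_t(\sigma_t\mid\sigma_{<t})$. These products sum to $1$ over $\sigma$. Since the signal is uniform, at least $2^H/4$ option sequences must have at most $2S$ switches.

Put $K'=K+2$ and give a sequence with $s$ switches weight $(4K')^{-s}$. The total weight of all sequences is at most $K'(5/4)^H$. Hence

$$2^H/4\le(4K')^{2S}K'(5/4)^H,$$

which is the claimed inequality. ∎

## References

1. J. Chen, X. Wu, Z. Wang, V. Aggarwal. Hierarchical deep counterfactual regret minimization. arXiv:2305.17327.
2. M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NeurIPS, 2007.
3. R. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.
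4. N. Burch, M. Johanson, M. Bowling. Solving imperfect information games using decomposition. AAAI, 2014.
5. N. Brown, T. Sandholm, B. Amos. Depth-limited solving for imperfect-information games. NeurIPS, 2018.
6. V. Kovařík, D. Seitz, V. Lisý, J. Rudolf, S. Sun, K. Ha. Value functions for depth-limited solving in zero-sum imperfect-information games. arXiv:1906.06412.
7. K. Drabent, O. Kubíček, V. Lisý. Understanding optimal portfolios of strategies for solving two-player zero-sum games. arXiv:2511.18658.
8. M. Hauskrecht, N. Meuleau, L. Kaelbling, T. Dean, C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. UAI, 1998.
9. R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. UAI, 1998.
10. J.-F. Mertens, S. Zamir. The value of two-person zero-sum repeated games with lack of information on both sides. *International Journal of Game Theory*, 1971.
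11. R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
12. E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.
13. G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
14. O. Gossner. Simple bounds on the value of a reputation. *Econometrica*, 2011.
15. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
16. D. Prelec. A Bayesian truth serum for subjective data. *Science*, 2004.
17. D. Samet. Common priors and separation of convex sets. *Games and Economic Behavior*, 1998.
18. I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
19. Y. Malykhin. Widths and rigidity. *Sbornik: Mathematics*, 2024.
20. F. Gensbittel, M. Pęski, J. Renault. Value-based distance between information structures. *Theoretical Economics*, 2022.
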